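# A Volume Argument for Inference in Topic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arora, Ge, Koehler, Ma and Moitra (2016) showed that the $r$ topics of an $n$-word document can be found by thresholding a linear estimator, and that maximum likelihood on those topics then has $\ell_1$ error $\widetilde O(\bar\kappa\sqrt{r/n})$, where $\bar\kappa$ is a condition number. We give self-contained proofs of both guarantees. The simplification is in the second, where one comparison of volumes replaces the Fisher information matrix, the vector and matrix Bernstein inequalities, and a separate localization argument. Markov's inequality is the only probabilistic tool. The proof gives explicit constants, and it needs no lower bound on the document length or on the topic proportions.

## 1 Introduction

A topic model describes each document as a mixture of a few distributions on words. Once the topics have been learned from a corpus, one still has to find the mixture behind each individual document. This is the *inference* problem. Its sample is a single document, which is usually far shorter than the vocabulary.

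Building on Kleinberg and Sandler (2008), Arora et al. (2016) gave a two-stage method whose error does not depend on the size of the vocabulary. The first stage applies an approximate inverse of the topic matrix and discards small coordinates. The second maximizes the likelihood over the topics that remain. Nearly all the work in their upper bounds goes into the second stage. We show that most of it can be avoided.

### 1.1 Setup and Overview

The columns of a known matrix $A\in\mathbb R^{D\times k}$ are $k$ probability distributions on $D$ words. An unknown probability vector $x^*\in\mathbb R^k$ has support $R$ of size at most $r$. We observe $n$ independent words drawn from $p=Ax^*$, and we want to estimate $x^*$ in $\ell_1$ norm.

**Earlier analyses of the likelihood.** Arora et al. make the classical asymptotic analysis of the maximum likelihood estimator (MLE) quantitative, in seven lemmas and a claim. They whiten by the Fisher information, apply Bernstein inequalities to the gradient and the Hessian, and argue separately that $x_{\rm MLE}\le 2x^*$. Bing et al. (2022) treat unknown supports as well. Their sharp rate comes from a preliminary slower rate, followed again by concentration of a gradient and a Hessian.

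A second line of work uses covering numbers. A union bound over one fine grid is short, but it loses a factor $\sqrt{\log n}$, and the general theory of Wong and Shen (1995) uses chaining over brackets. Baraud and Birgé (2018) show that the MLE over a convex model is a $\rho$-estimator, which they analyze through empirical processes. Closest to our argument, Compton et al. (2026, Theorem 2) bound the local Hellinger entropy of mixtures by packing shrunken copies of a Hellinger ball into the ball itself. Combined with the Birgé–Le Cam tournament estimator, this gives the optimal Hellinger rate with no logarithm. Our contribution is a direct proof for the MLE, and we do not claim the rate as new.

**Comparing volumes.** A fixed candidate far from the truth is exponentially unlikely to have high likelihood. The difficulty is that there are infinitely many candidates. But the log-likelihood is concave, so one distant candidate with high likelihood produces a whole region of nearly as good ones. The expected volume of that region can be bounded one point at a time.

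The ingredients have precedents. The shrunken Hellinger ball is the geometric device of Compton et al. Shrinking a convex set toward an optimizer to find many near-optimal points is how Blum and Kalai (1999) analyze Cover's universal portfolio. Integrating likelihood bounds near to and far from the truth is standard in Bayesian asymptotics (Ghosal et al., 2000). We also average a candidate with the truth, as in van de Geer (1993), and use concavity to pass to the boundary of a ball, as in Hjort and Pollard (1993).

**Main results.** Arora et al. designate two statements as main, and we prove both at full strength.

- Their Theorem 5.3 is the rate of the MLE, proved in their appendix under the heading "Proof of Main Theorem". Our Theorem 5.1 strengthens it, and Section 5 contains the entire new proof.
- Their Theorem 4.1, which their introduction calls the main result, concerns the linear estimator. Its original proof is already just a Hoeffding bound followed by thresholding. Section 4 condenses that argument and derives the tail bound. For this statement we do not have an essentially different or simpler method.

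Neither proof uses a result from the papers above.

## 2 Notation and Preliminaries

The words of the document are $w_1,\dots,w_n$, and $y\in\mathbb R^D$ is their vector of counts. We assume $k\ge2$, and logarithms are natural. For a matrix $M$, let $|M|_\infty$ be the largest absolute value of an entry.

**Hellinger distance.** For distributions $q,q'$ on words, let $h(q,q')=\|\sqrt q-\sqrt{q'}\|_2$. This is a metric. Its square
$$h^2(q,q')=2-2\sum_w\sqrt{q_wq'_w}$$
is convex in each argument. By Cauchy–Schwarz,
$$\|q-q'\|_1\le\|\sqrt q+\sqrt{q'}\|_2\,\|\sqrt q-\sqrt{q'}\|_2\le 2h(q,q').\tag{1}$$

**Log-likelihood ratio.** For a distribution $q$ on words, let
$$L(q)=\sum_{j=1}^n\log\frac{q_{w_j}}{p_{w_j}}\in[-\infty,\infty).$$
For every document, $L$ is concave and $L(p)=0$.

## 3 The Thresholded Linear Estimator

We recall the first stage of the method of Arora et al.

**Definition 3.1.** For $\delta\ge0$, let $\lambda_\delta(A)$ be the least value of $|B|_\infty$ among matrices $B\in\mathbb R^{k\times D}$ with $|BA-\mathrm{Id}_k|_\infty\le\delta$.

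Fix a minimizer $B$ and write $\lambda=\lambda_\delta(A)$.

> **Algorithm 1 (Thresholded Linear Inverse).** Form $\hat x=By/n$ and $\theta=\delta+2\lambda\sqrt{(\log k)/n}$. Return the vector $x$ obtained from $\hat x$ by replacing each entry smaller than $\theta$ with $0$.

## 4 Recovery in the $\ell_1$-Norm

**Theorem 4.1** (Arora et al., Theorem 4.1). *If $\epsilon>4\delta r$ and $n\ge64\lambda^2r^2(\log k)/\epsilon^2$, then with probability at least $1-2/k$ the output of Algorithm 1 satisfies $\|x-x^*\|_1\le\epsilon$.*

*Proof.* If $\lambda=0$, then $\delta\ge1$ and $x=0$, so the claim is trivial. Assume $\lambda>0$.

Fix $i$ and let $\psi(s)=\log\mathbb E_{w\sim p}\,e^{sB_{iw}}$. Then $\psi(0)=0$, and $\psi'(0)=(BAx^*)_i$ is within $\delta\|x^*\|_1=\delta$ of $x_i^*$. Also $\psi''(s)\le\lambda^2$, since it is the variance of $B_{iw}\in[-\lambda,\lambda]$ under a reweighting of $p$. By independence and Taylor's theorem,
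$$\mathbb E\,e^{sn(\hat x_i-x_i^*)}=e^{n(\psi(s)-sx_i^*)}\le e^{n(|s|\delta+s^2\lambda^2/2)}.$$
Markov's inequality with $s=\pm(\theta-\delta)/\lambda^2$ gives
$$\Pr\big[|\hat x_i-x_i^*|\ge\theta\big]\le2e^{-n(\theta-\delta)^2/(2\lambda^2)}=2/k^2.$$

Thus $\|\hat x-x^*\|_\infty<\theta$ with probability at least $1-2/k$. In that case thresholding erases every coordinate outside $R$, and it moves each coordinate by less than $\theta$, because all entries of $\hat x$ exceed $-\theta$. Hence $\|x-x^*\|_1\le2r\theta\le\epsilon$. ∎

On the same event, any coordinate with $x_i^*\ge\epsilon/r\ge2\theta$ survives. This gives support recovery.

**Corollary 4.2.** *If, in addition, $x_i^*\ge\epsilon/r$ for all $i\in R$, then $\operatorname{supp}(x)=R$ with probability at least $1-2/k$.*

## 5 Rate of the Maximum Likelihood Estimator

Let $x_{\rm MLE}$ be any maximizer of the likelihood among probability vectors supported in $R$.

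**Theorem 5.1.** *For every $n\ge1$ and $\eta\in(0,1)$, with probability at least $1-\eta$,*
$$\|Ax_{\rm MLE}-Ax^*\|_1\le8\sqrt{\frac{3r+\log(1/\eta)}{n}}.$$
*If $\|Av\|_1\ge\|v\|_1/\bar\kappa$ for all $r$-sparse vectors $v$, then on the same event*
$$\|x_{\rm MLE}-x^*\|_1\le8\bar\kappa\sqrt{\frac{3r+\log(1/\eta)}{n}}.$$

Taking $\eta=k^{-10}$, for example, gives the two bounds $\widetilde O(\sqrt{r/n})$ and $\widetilde O(\bar\kappa\sqrt{r/n})$ of Theorem 5.3 of Arora et al. The condition on $\bar\kappa$ is their Assumption 5.2. Their other hypotheses, that $x_i^*\ge\tau/r$ on $R$ and that $n\ge c\bar\kappa^2r^2(\log k)/\tau^2$, are not needed.

We first look at a single candidate. Its likelihood is usually small if it is far from $p$. If it is close to $p$, then the likelihood of its average with $p$ is usually not too small. The averaging protects against words to which the candidate gives probability zero.

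**Lemma 5.2.** *For every fixed distribution $q$ on words,*
$$\mathbb E\,e^{L(q)/2}\le e^{-nh^2(p,q)/2}\qquad\text{and}\qquad\mathbb E\,e^{-L((p+q)/2)}\le e^{nh^2(p,q)}.$$

*Proof.* By independence, the two expectations are the $n$-th powers of
$$\sum_w\sqrt{p_wq_w}=1-\frac{h^2(p,q)}2$$
and
$$\sum_w\frac{2p_w^2}{p_w+q_w}=1+\sum_w\frac{(p_w-q_w)^2}{2(p_w+q_w)}\le1+h^2(p,q).$$
The sums run over words with $p_w+q_w>0$, and the inequality uses $(\sqrt{p_w}+\sqrt{q_w})^2\le2(p_w+q_w)$. Now apply $1+a\le e^a$. ∎

*Proof of Theorem 5.1.* Set $t=16\,(3r+\log(1/\eta))$ and $\rho=\sqrt{t/n}$. Consider the Hellinger ball
$$N=\{Ax:\ x\text{ is a probability vector supported in }R,\ \ h(p,Ax)\le\rho\}.$$
It is a nonrandom compact convex set of some dimension $d\le r-1$, and it contains $p$. Let $\mu$ be $d$-dimensional volume on $N$, normalized so that $\mu(N)=1$.

**Two sets of small expected volume.** Define the random sets
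$$\begin{aligned}
\mathrm{Low}&=\{z\in N:\ L((p+z)/2)<-5t/4\},\\
\mathrm{High}&=\{z\in N:\ h(p,z)\ge\rho/2\ \text{ and }\ L(z)\ge-t/8\}.
\end{aligned}$$
By Lemma 5.2 and Markov's inequality, a fixed $z\in N$ lies in $\mathrm{Low}$ with probability at most $e^{-5t/4}e^{t}$, and in $\mathrm{High}$ with probability at most $e^{t/16}e^{-t/8}$. Integrating over $z$,
$$\mathbb E\,\mu(\mathrm{Low})\le e^{-t/4},\qquad\mathbb E\,\mu(\mathrm{High})\le e^{-t/16}.\tag{2}$$

**A distant MLE makes one of them large.** Suppose that $h(p,Ax_{\rm MLE})\ge\rho$. The segment from $p$ to $Ax_{\rm MLE}$ contains a point $u\in N$ with $h(p,u)=\rho$. Since $L(Ax_{\rm MLE})\ge L(p)=0$, concavity gives $L(u)\ge0$. Define
$$T(z)=\frac9{10}\,u+\frac1{10}\cdot\frac{p+z}2 .$$
This map sends $N$ into $N$ and multiplies volumes by $20^{-d}$.

For $z\in N$ we have $h(u,z)\le2\rho$, so convexity of $h^2$ gives
$$h^2(u,T(z))\le\frac{h^2(u,p)+h^2(u,z)}{20}\le\frac{\rho^2+4\rho^2}{20}=\frac{\rho^2}4 .$$
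By the triangle inequality, $h(p,T(z))\ge\rho/2$. If moreover $z\notin\mathrm{Low}$, then concavity of $L$ gives
$$L(T(z))\ge\frac9{10}L(u)+\frac1{10}L\Big(\frac{p+z}2\Big)\ge-\frac t8 .$$
Thus $T$ maps $N\setminus\mathrm{Low}$ into $\mathrm{High}$. Comparing volumes,
$$1\le\mu(\mathrm{Low})+20^d\,\mu(\mathrm{High}).\tag{3}$$

**Combining the two.** By (2), (3) and Markov's inequality,
$$\Pr\big[h(p,Ax_{\rm MLE})\ge\rho\big]\le e^{-t/4}+20^de^{-t/16}\le e^{3r-t/16}=\eta,$$
where we used $1+20^{r-1}\le20^r\le e^{3r}$. Outside this event, (1) gives $\|Ax_{\rm MLE}-Ax^*\|_1\le2\rho$, which is the first bound. The second follows because $x_{\rm MLE}-x^*$ is supported in $R$ and so is $r$-sparse. ∎

**Remark 1.** The only property of $x_{\rm MLE}$ that we used is that its likelihood is at least that of $x^*$. The bounds therefore hold simultaneously for all probability vectors supported in $R$ with this property.

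**Remark 2.** Both stages may be run on the same document. Under the hypotheses of Corollary 4.2, the support returned by Algorithm 1 is $R$ except with probability $2/k$. The MLE on the returned support then satisfies Theorem 5.1 with probability at least $1-2/k-\eta$.

## 6 Conclusion

The rate of the MLE for topic proportions follows from two one-word moment calculations and a comparison of volumes. The proof never differentiates the likelihood, so small topic proportions and rare words need no special treatment. It also builds no cover of the parameter space. The number of topics enters only as the exponent in the volume of a shrunken ball, and the condition number enters only in the last line.

## References

S. Arora, R. Ge, F. Koehler, T. Ma and A. Moitra. Provable algorithms for inference in topic models. *ICML*, 2016. arXiv:1605.08491.

Y. Baraud and L. Birgé. Rho-estimators revisited: general theory and applications. *Annals of Statistics* 46, 2018. arXiv:1605.05051.

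X. Bing, F. Bunea, S. Strimas-Mackey and M. Wegkamp. Likelihood estimation of sparse topic distributions in topic models and its applications to Wasserstein document distance calculations. *Annals of Statistics* 50, 2022. arXiv:2107.05766.

A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning* 35, 1999.

S. Compton, G. Lugosi, J. Mourtada, J. Qian and N. Zhivotovskiy. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142, 2026.

S. Ghosal, J. K. Ghosh and A. W. van der Vaart. Convergence rates of posterior distributions. *Annals of Statistics* 28, 2000.

N. L. Hjort and D. Pollard. Asymptotics for minimisers of convex processes. Technical report, 1993.

J. Kleinberg and M. Sandler. Using mixture models for collaborative filtering. *Journal of Computer and System Sciences* 74, 2008.

S. van de Geer. Hellinger-consistency of certain nonparametric maximum likelihood estimators. *Annals of Statistics* 21, 1993.

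W. H. Wong and X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics* 23, 1995.
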